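# Integrated Tempering Sampling with an Isokinetic Thermostat: From Linear to Square-Root Cost in the System Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tempering removes the exponential cost of energy barriers, but it heats the whole system.  With $D$ degrees of freedom the temperature diffuses, and a round trip takes a time of order $D$. Integrated tempering sampling (ITS) is the infinite switching limit of simulated tempering, but existing theory does not say how much the limit gains. Here we show that it can gain a factor of order $\sqrt D$. Under an isokinetic thermostat, ITS moves through the temperatures ballistically. For a solute with arbitrary barriers coupled to $D$ harmonic modes, it estimates low-temperature averages in time $\sqrt D$ times a power of the inverse temperature. The bound extends to convex anharmonic baths and follows from a criterion valid for general potentials. For a double well, simulated tempering at switching rate $\nu$ needs time $D/\nu$, and ITS with overdamped or Langevin dynamics needs time $D$, up to logarithms. No dynamics with thermal velocities improves on $\sqrt D$.

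## I. Introduction

Molecular dynamics at low temperature takes exponentially long to cross energy barriers. Simulated tempering [1] and replica exchange [2] overcome this by visiting higher temperatures. The price is a dependence on the size of the system. With $D$ degrees of freedom, neighbouring temperatures must be within a relative distance $D^{-1/2}$, and a round trip costs order $D$ updates in total [3,4]. This is so even when a single coordinate is metastable. The usual remedies use knowledge of the solute [5] or of the positions of the wells [6].

Integrated tempering sampling (ITS), due to Gao [7], runs the dynamics on the effective potential of a mixture of Boltzmann distributions. You, Li, Lu and Ge [8] asked why it outperforms earlier schemes. They identified it as the infinite switching limit of simulated tempering, and showed for overdamped dynamics that the large deviation rate increases with the switching rate; see also [9]. This ordering does not measure the gain, and in their first numerical example a switching rate of one is already close to the limit.

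Our main result is that, with a suitable thermostat, infinite switching changes the exponent of the system size. For a solute in a harmonic bath, isokinetic ITS samples at inverse temperature $\beta$ in time $\sqrt D\,\mathrm{poly}(\beta)$. It uses only the total energy and the force. We also prove that the exponent $1/2$ is optimal, and that it is lost with a bounded switching rate or with the thermostats considered in [8].

The mechanism can be read from the virial $q\cdot p$ of a harmonic system. At inverse temperature $b$, its rate of change is essentially $|p|^2-2bV$. Each term normally fluctuates by $\sqrt D$. The isokinetic constraint removes the fluctuation of the first term, and infinite switching removes that of the second. The virial, of size $\sqrt D$, then persists for a time $\sqrt D$. It is the velocity of $|q|^2/2$, so during this time the system expands or contracts by a constant factor.

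Earlier bounds for tempering on multimodal targets are polynomial in the temperature or the dimension [10–12]. We know of none that is sublinear in $D$ and polynomial in $\beta$ without using the location of the slow variables. Square-root gains from inertia are known for convex or nearly convex potentials [13,14], but Theorem 3(c) shows that they fail for Langevin ITS. The closest ideas we know are the tempered Hamiltonian trajectories of Neal [15] and Park [16], which use a prescribed schedule and a Metropolis correction.

Isokinetic dynamics [17,18] and random velocity redraws [19] are standard. Our proof adapts the positive commutator method [20], the passage from Lyapunov functions to Poincaré inequalities [21], and Nash-type decay estimates [22].

Section II defines the dynamics. Section III gives a general error bound, and Sec. IV applies it to a solute in a bath. Section V compares the result with finite switching and with other thermostats. Examples are in Sec. VI and conclusions in Sec. VII. The proofs are in the Appendices.

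## II. Isokinetic integrated tempering dynamics

Let $V$ be smooth and bounded below on $\mathbb R^n$, $n\ge2$, with $e^{-V}$ integrable. Write $\rho_b=Z_b^{-1}e^{-bV}$. We choose units in which the hottest temperature is $b=1$, and the physical one is $b=\beta\ge2$.

As in [9], we use a continuum of temperatures. Given continuous weights $a(b)>0$, let $j(q,b)\propto a(b)e^{-bV(q)}$ be a probability density on $\mathbb R^n\times[1,\beta]$. The ITS density and the effective potential are

$$\varrho(q)=\int_1^\beta j(q,b)\,db,\qquad U=-\ln\varrho,\qquad \nabla U=\bar b\,\nabla V, \tag{1}$$

where $\bar b=\mathbb E[b\mid q]$. The two ends of the range have the weights

$$\omega_h=\frac{j(q,1)}{\varrho(q)},\qquad \omega_c=\frac{\beta\, j(q,\beta)}{\varrho(q)}.$$

Like $\bar b$, these are explicit functions of $V(q)$. If $w_h,w_c$ are their means under $\varrho$, then $\omega_h\varrho=w_h\rho_1$ and $\omega_c\varrho=w_c\rho_\beta$.

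The isokinetic dynamics keeps $|p|^2=n$:

$$\dot q=p,\qquad \dot p=-\frac n{n-1}\Bigl(\nabla U-\frac{p\cdot\nabla U}{n}\,p\Bigr). \tag{2}$$

The velocity is redrawn uniformly on this sphere at the rate

$$\gamma\,r(q),\qquad r=1+\omega_c+\omega_h. \tag{3}$$

Thus redraws are most frequent near the two ends of the temperature range.

The spherical divergence of $\dot p$ is $p\cdot\nabla U$. Hence the flow preserves $\mu=\varrho\otimes\mathrm{Unif}$, and so do the redraws. Simulated tempering has $bV$ in place of $U$. Since (2) is linear in the force, averaging over $b$ gives ITS, as in [8]. Our thermostat is set at temperature one rather than $1/\beta$, which only rescales time by a power of $\beta$.

The average $\langle O\rangle$ of an observable $O(q)$ under $\rho_\beta$ is estimated by

$$\tilde O_T=\frac1{Tw_c}\int_0^TO\,\omega_c\,dt\qquad\text{or}\qquad \hat O_T=\frac{\int_0^TO\,\omega_c\,dt}{\int_0^T\omega_c\,dt}. \tag{4}$$

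## III. Virial criterion for the sampling error

Let $\mathcal A$ be the derivative along (2). For a vector field $J(q)$, put $\operatorname{div}_\varrho J=\varrho^{-1}\operatorname{div}(\varrho J)$. Direct differentiation gives

$$\mathcal A(J\cdot p)=\operatorname{div}_\varrho J+R_J,\qquad R_J=p^{\mathsf T}Qp-\operatorname{tr}Q,\qquad Q=\nabla J+\frac{J\otimes\nabla U}{n-1}. \tag{5}$$

The remainder $R_J$ has mean zero in $p$. Because $|p|^2=n$, it is unchanged when a multiple of the identity is added to $Q$. It is therefore controlled by the *shear*

$$s(J)=\min_{\lambda\in\mathbb R}|\nabla J-\lambda I|+\frac{|J|\,|\nabla U|}{n}.$$

Here $|\cdot|$ denotes the Hilbert–Schmidt norm for matrices. A uniform dilation contributes nothing to the first term.

We make two assumptions, with a constant $\Lambda\ge1$.

**(H1) The hottest temperature is easy to sample.** We have $w_h\le\Lambda$. There is a smooth diffeomorphism $\Psi$, possibly the identity, with the following properties:

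- $\nabla\Psi$ and its inverse have operator norm at most $\Lambda$, and $|\nabla^2\Psi[v,\cdot]|\le\Lambda|v|$.
- The pullback $e^{-F}$ of $\rho_1$ under $\Psi$ has $\nabla^2F\ge-\Lambda I$ and Poincaré constant at most $\Lambda$.

**(H2) A virial field leads from cold to hot.** There is a $C^1$ field $G$ with $\operatorname{div}_\varrho G\in L^2(\varrho)$ and

$$\operatorname{div}_\varrho G\ge1+\omega_c-\omega_h. \tag{6}$$

The error bound involves only equilibrium averages. Define

$$\Gamma=1+\Bigl\|\gamma|G|+\frac{s(G)}r\Bigr\|_{L^8(r\varrho)}+\Bigl\||\nabla\ln\omega_h|+\frac{|\nabla U|}n+\gamma r\Bigr\|_{L^8(\rho_1)}. \tag{7}$$

**Theorem 1.** *Assume (H1), (H2) and $\Gamma<\infty$. For $T>0$ let $\delta=\Gamma^2w_c^{-5/4}/(\gamma T)$. For the stationary process (2)–(3) and every $|O|\le1$,*

$$\mathbb E|\hat O_T-\langle O\rangle|^2\le C\delta,\qquad \mathbb E|\tilde O_T-\langle O\rangle|^2\le C(\delta+\delta^2),$$

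*where $C$ depends only on $\Lambda$. The first bound also holds for a run started from $\rho_1\otimes\mathrm{Unif}$ and stopped when $\int_0^tr\,dt'=T$, which happens by time $T$.*

The proof is in Appendix A. It uses no ergodic property of the deterministic flow. When the first norm dominates (7), the best $\gamma$ makes the sampling time proportional to the length of $G$ times its shear.

## IV. Ballistic regime

Let $q=(x,y)\in\mathbb R^d\times\mathbb R^D$, and consider

$$V(q)=W(x)+B(z),\qquad z=y-c(x). \tag{8}$$

Here $W$ is the solute potential, $B$ is the bath potential, and $c$ is a coupling that may be nonlinear. Quadratic $B$ gives the classical oscillator bath model [23]. We assume that all three functions are smooth and that:

- $B(0)=0$, $\nabla B(0)=0$, and $\Lambda^{-1}I\le\nabla^2B\le\Lambda I$.
- $\nabla c$ and $\nabla^2c$ have operator norm at most $\Lambda$.
- $W\ge0$, $\nabla^2W\ge-\Lambda I$, and $|\nabla W|\le\Lambda(1+W)$.
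- $\int e^{-W/2}\le\Lambda\int e^{-W}<\infty$, and the normalized measure $e^{-W}dx$ has Poincaré constant at most $\Lambda$.

No mixing assumption is made at the physical temperature, and the wells of $W$ may have any shape.

Let $Z_W(b)$ and $Z_B(b)$ be the partition functions of $W$ and $B$. Set

$$\zeta=\frac{Z_W(1)}{Z_W(\beta)},\qquad L=\sup_z|\nabla B(z)-\nabla^2B(z)\,z|.$$

For a fixed $W$ with minimum value zero, $\zeta=O(\beta^{d/2})$. The number $L$ measures the anharmonicity of the bath, and it vanishes when $B$ is quadratic.

**Theorem 2.** *Suppose $L\le\sqrt D$. Choose $a(b)=1/(b^2Z_B(b))$ and $\gamma=(1+L)/\sqrt D$. Then the conclusions of Theorem 1 hold with*

$$\delta=\beta^4(\beta\zeta)^{5/4}\,\frac{(1+L)\sqrt D}{T}, \tag{9}$$

*and with $C$ depending only on $d$ and $\Lambda$.*

The proof is in Appendix B. The weights differ from the conventional $1/Z_b$ by a factor independent of $D$. For a harmonic bath they are simply $a(b)\propto b^{D/2-2}$. The decomposition (8) enters the algorithm only through $a$ and $\gamma$.

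## V. Connection with simulated tempering and other thermostats

We now show that both ingredients are needed. In (8) take $d=1$, $W=(1-x^2)^2$ and a quadratic $B$. Let $D\to\infty$ with $\Lambda$ fixed, $\beta/\ln D\to\infty$ and $\beta\le D$. Each well has probability $1/2$.

A competing sampler is stationary and may use any mixture $\varrho$ of the $\rho_b$, over any compact set of temperatures. We require only that $\rho_\beta\le e^{\sqrt D}\varrho$. It estimates the well probabilities by

$$\tilde P_\pm=\frac1T\int_0^T\mathbf 1\{\pm x_t>0\}\,\frac{\rho_\beta}{\varrho}(q_t)\,dt .$$

This agrees with $\tilde O_T$ in (4). Besides (2), we consider the overdamped and Langevin dynamics

$$\dot q=-\nabla U+\sqrt2\,\eta, \tag{10}$$

$$\dot q=p,\qquad\dot p=-\nabla U-\gamma p+\sqrt{2\gamma}\,\eta, \tag{11}$$

where $\eta$ is white noise.

By *simulated tempering at rate $\nu$* we mean the following process on a finite ladder. Between switches it follows (10), (11), or (2) with redraws, with $bV$ in place of $U$. Switches occur at total rate at most $\nu$, leave $(q,p)$ unchanged, and satisfy detailed balance at each $q$. Metropolis and heat-bath rules are included.

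**Theorem 3.** *In each of the following cases, $\min(\tilde P_+,\tilde P_-)\to0$ in probability.*

*(a) Simulated tempering at rate $\nu$, with $T=o(D/(1+\nu))$.*

*(b) ITS with (10), with $T=o(D/\beta)$.*

*(c) ITS with (11) and any friction $\gamma>0$, with $T=o(D/\sqrt\beta)$.*

*(d) Any stationary process with $\dot q=p$ and $\mathbb E[pp^{\mathsf T}\mid q]=I$, with $T=o(\sqrt{D/\beta})$.*

The proof is in Appendix C. Part (d) shows that the power of $D$ in (9) is optimal for harmonic baths. Part (a) shows that simulated tempering needs a switching rate of about $\sqrt D$ or more to match it.

## VI. Examples

### A. Double well with harmonic modes

The first example of [8] is a tilted double well with independent harmonic modes. After a constant is added, Theorem 2 applies to it, provided the stiffnesses stay between positive constants.

For the symmetric well with $\beta=(\ln D)^2$, Theorems 2 and 3 give the following times for a fixed accuracy.

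| Sampler | Time |
|---|---|
| Simulated tempering, bounded switching rate | at least of order $D$ |
| Overdamped ITS | at least of order $D/\ln^2D$ |
| Langevin ITS, any friction | at least of order $D/\ln D$ |
| Isokinetic ITS | between orders $\sqrt D/\ln D$ and $\sqrt D\ln^{12}D$ |

### B. Anharmonic bath

Let $B=\frac12z^{\mathsf T}Kz+\epsilon\sum_{i=1}^Nv(z_i)$. Assume $v(0)=v'(0)=0$, $|v''|\le1$ and $|v'(t)-tv''(t)|\le1$, and let $\epsilon\le1$ be small enough for uniform convexity. Then $L\le\epsilon\sqrt N$.

Up to a power of $\beta$, the sampling time is at most of order $\sqrt D+\epsilon\sqrt{ND}$. It is sublinear in $D$ whenever $\epsilon^2N=o(D)$.

## VII. Conclusion

Infinite switching does more than improve a constant. Combined with the isokinetic constraint, it makes the virial a slow variable and reduces the cost of tempering over a harmonic environment from $D$ to $\sqrt D$.

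The results concern continuous-time dynamics with given weights. We have not analysed time discretization or the learning of the weights, and we have not optimized the power of $\beta$. When $L$ is of order $\sqrt D$, our bound returns to order $D$. We claim no gain for liquid solvents.

## Appendix A: Derivation of the error bound

We use the following standard facts [24, Chs. 3 and 4]. Let $\mathcal G=\Delta-\nabla F\cdot\nabla$, where $F$ is smooth, $e^{-F}$ is a probability density, and $\nabla^2F\ge\kappa I$. Then

$$|\nabla e^{t\mathcal G}u|\le e^{-\kappa t}e^{t\mathcal G}|\nabla u|,\qquad \frac{e^{2\kappa t}-1}{\kappa}\,|\nabla e^{t\mathcal G}u|^2\le e^{t\mathcal G}(u^2), \tag{A1}$$

and, in $L^2(e^{-F})$,

$$\|\nabla^2\phi\|^2\le\|\mathcal G\phi\|^2-\kappa\|\nabla\phi\|^2. \tag{A2}$$

If $\kappa>0$, the Poincaré constant is at most $1/\kappa$.

We also need two estimates on the sphere:

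$$\|J\cdot p\|_{L^8(dp)}\le C|J|,\qquad \|R_J\|_{L^8(dp)}\le Cs(J). \tag{A3}$$

To prove them, take $Q$ traceless and write a standard Gaussian vector as $g=|g|p/\sqrt n$. Jensen's inequality in $|g|$ reduces both to the usual moment bounds for Gaussian linear and quadratic forms.

### 1. The chain of redraws

Let $m=r\mu$. Unless marked otherwise, norms and inner products are those of $L^2(m)$. Integrating (6) gives $w_h\ge1+w_c$. Hence the total mass of $m$ is at most $2\Lambda$, and $\rho_1\le r\varrho$.

The operator $\mathcal T=r^{-1}\mathcal A$ generates a smooth flow that preserves $m$. The flow is complete because $|\dot q|$ is bounded. Thus $\mathcal T$ is skew-adjoint, with the compactly supported smooth functions as a core. Its domain consists of all $\psi\in L^2$ with $\mathcal T\psi\in L^2$ in the sense of distributions.

Let $\Pi$ denote averaging over $p$. For a bounded function $u(q)$ define

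$$f=\gamma(\gamma-\mathcal T)^{-1}u,\qquad Pu=\Pi f,\qquad \mathcal E=\mathcal E(u)=\langle u,u-Pu\rangle.$$

Here $P$ is the transition operator between successive redraws. It preserves $m$-means, and $\|f\|_\infty\le\|u\|_\infty$. From $\mathcal Tf=\gamma(f-u)$ and $\langle\mathcal Tf,f\rangle=0$ we obtain

$$\|f-u\|^2=\mathcal E,\qquad \|Pu\|^2\le\|f\|^2=\|u\|^2-\mathcal E. \tag{A4}$$

For $\psi$ in the domain of $\mathcal T$, it follows that

$$|\langle u,\mathcal T\psi\rangle|=|\langle u-f,(\mathcal T+\gamma)\psi\rangle|\le\mathcal E^{1/2}\bigl(\|\mathcal T\psi\|+\gamma\|\psi\|\bigr). \tag{A5}$$

In the next two steps we assume $\int u\,\rho_1=0$, and we write $[u]=\|u\|^{3/4}\|u\|_\infty^{1/4}$. Then $\|u\|\le C[u]$. By interpolation, $u$ and $f$ have $L^{8/3}(m)$ norm at most $[u]$.

### 2. Mixing at the hot end

In the coordinates of (H1), let $\phi=(1-\mathcal G)^{-1}u$. The spectral theorem and the Poincaré inequality give

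$$-\int u\,\mathcal G\phi\,\rho_1\ge\frac{\|u\|^2_{L^2(\rho_1)}}{1+\Lambda}.$$

By the spectral theorem and (A2), the $L^2(\rho_1)$ norms of $\mathcal G\phi$, $\nabla\phi$ and $\nabla^2\phi$ are at most $C\|u\|$. Integrating the second bound of (A1) against $e^{-t}dt$ gives $\|\nabla\phi\|_\infty\le C\|u\|_\infty$. Therefore $\|\nabla\phi\|_{L^{8/3}(\rho_1)}\le C[u]$.

Let $J=(\nabla\Psi\,\nabla\phi)\circ\Psi^{-1}$. Then

$$\operatorname{div}_{\rho_1}J=\mathcal G\phi,\qquad |J|\le C|\nabla\phi|,\qquad |\nabla J|\le C(|\nabla^2\phi|+|\nabla\phi|).$$

Take $\psi=\omega_hJ\cdot p$. Since $\omega_h\varrho=w_h\rho_1$, we have $\operatorname{div}_\varrho(\omega_hJ)=\omega_h\mathcal G\phi$. By (5),

$$\langle u,\mathcal T\psi\rangle=w_h\int u\,\mathcal G\phi\,\rho_1.$$

Let $Y$ be the function in the last norm of (7). Using (5), (A3) and $\omega_h\le r$, we get

$$\|\mathcal T\psi\|^2+\gamma^2\|\psi\|^2\le C\int\bigl(|\mathcal G\phi|^2+|\nabla J|^2+Y^2|J|^2\bigr)\rho_1\le C\Gamma^2[u]^2.$$

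The last step is Hölder's inequality with exponents $8$ and $8/3$. Now (A5) yields

$$\|u\|_{L^2(\rho_1)}^2\le C\Gamma\,\mathcal E^{1/2}[u]. \tag{A6}$$

### 3. Transport from cold to hot

Take $\psi=G\cdot p$, which lies in the domain of $\mathcal T$ by (H2) and (A3). We test it against $f^2$ rather than $f$. Since $f$ is bounded,

$$\int f^2\mathcal A\psi\,d\mu=\langle f^2,\mathcal T\psi\rangle=-2\gamma\langle f(f-u),\psi\rangle.$$

By (5) and (6), $\mathcal A\psi\ge r-2\omega_h+R_G$. Also $\int u^2R_G\,d\mu=0$, because $u$ does not depend on $p$. Hence

$$\|f\|^2\le2\int f^2\omega_h\,d\mu+\int|f-u|\,(|f|+|u|)\Bigl(2\gamma|\psi|+\frac{|R_G|}r\Bigr)dm.$$

The first integral is at most $2w_h\|u\|_{L^2(\rho_1)}^2+2\mathcal E$. By (A3) and Hölder's inequality with exponents $2$, $8/3$ and $8$, the second is at most $C\Gamma\mathcal E^{1/2}[u]$.

Combine this with (A4), (A6) and $\mathcal E\le\mathcal E^{1/2}\|u\|$. The result is $\|u\|^2\le C\Gamma\mathcal E^{1/2}[u]$, that is,

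$$\|u\|^{5/2}\le C\Gamma^2\,\mathcal E(u)\,\|u\|_\infty^{1/2}. \tag{A7}$$

The same inequality holds when $u$ has $m$-mean zero. To see this, apply it to $u-\int u\rho_1$. This function has the same $\mathcal E$, no smaller $L^2$ norm, and at most twice the supremum norm.

### 4. Time averages

Let $g=(O\omega_c-w_c\langle O\rangle)/r$. It has $m$-mean zero, $\|g\|_\infty\le C$ and $\|g\|^2\le Cw_c$.

Put $x_k=\|P^kg\|^2$. By (A4) and (A7), $x_{k+1}\le x_k-c\Gamma^{-2}x_k^{5/4}$ for some $c>0$. Hence $x_k^{-1/4}\ge x_0^{-1/4}+ck/(4\Gamma^2)$, and

$$S:=\sum_{k\ge0}\|P^kg\|\le C\Gamma^2\|g\|^{1/2}\le C\Gamma^2w_c^{1/4}.$$

Take $u=\sum_{k<N}P^kg$ and the corresponding bounded $f$. The generator $\mathcal L=\mathcal A+\gamma r(\Pi-I)$ of the process satisfies

$$\mathcal Lf=\gamma r(Pu-u)=-\gamma r(g-P^Ng).$$

With $X_t=(q_t,p_t)$, Dynkin's formula gives

$$\gamma\int_0^Tr\,(g-P^Ng)\,dt=f(X_0)-f(X_T)+M_T.$$

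Here $\|f\|_{L^2(\mu)}\le S$, and the martingale satisfies

$$\mathbb EM_T^2=2\gamma T\|f-\Pi f\|^2\le2\gamma T\mathcal E(u)\le4\gamma TS\|g\|.$$

As $N\to\infty$, the term containing $P^Ng$ tends to zero in $L^1$. By Fatou's lemma,

$$\bigl(\mathbb E|\tilde O_T-\langle O\rangle|^2\bigr)^{1/2}\le\frac1{w_c}\Bigl(\frac{2S}{\gamma T}+2\sqrt{\frac{S\|g\|}{\gamma T}}\Bigr)\le C(\delta+\sqrt\delta).$$

This is the second bound of Theorem 1.

Write $\tilde 1_T$ for the estimator of the constant function $1$. Since $|\hat O_T|\le1$, we have

$$|\hat O_T-\langle O\rangle|\le\min\bigl(2,\ |\tilde O_T-\langle O\rangle|+|\tilde1_T-1|\bigr),$$

which gives the first bound.

For the hot start, use the clock $\int r\,dt$. In this clock the generator is $\mathcal T+\gamma(\Pi-I)$, and the stationary law is $m$, normalized. Repeat the argument with $g$ equal to $O\omega_c/r$ minus its mean under that law. The ratio $\hat O$ is unaffected by the change of clock. Finally, $\rho_1\otimes\mathrm{Unif}$ has density at most $2\Lambda$ with respect to the stationary law. ∎

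## Appendix B: Derivation of the square-root bound

We verify (H1) and (H2), and then estimate $\Gamma$. Constants now depend on $d$ and $\Lambda$.

### 1. Equilibrium estimates

Under $\rho_b$, the variables $x$ and $z$ are independent. Let $\sigma_b=e^{-bB}/Z_B(b)$ and $e(b)=\mathbb E_bB$, so that $-e'(b)=\operatorname{Var}_bB$. We claim that for all $b>0$,

$$\frac{D}{(1+\Lambda^2)b^2}\le\operatorname{Var}_bB\le\frac{\Lambda^2D}{b^2}. \tag{B1}$$

The upper bound follows from the Poincaré inequality and $b\,\mathbb E_b|\nabla B|^2=\mathbb E_b\Delta B$.

For the lower bound, put $h=D-b\,z\cdot\nabla B$. Integration by parts gives

$$\mathbb E_bh=0,\qquad \mathbb E_b[hB]=-\frac Db,\qquad \mathbb E_bh^2=b\,\mathbb E_b[z\cdot\nabla B+z\cdot\nabla^2B\,z]\le(1+\Lambda^2)D.$$

The Cauchy–Schwarz inequality then proves the claim.

Now let $b\ge1$. Applying (B1) to the second derivative of $\ln Z_B$ gives $\mathbb E_b\exp\bigl(\pm(B-e(b))/(2\sqrt D)\bigr)\le C$. By convexity, $e(b)\le D/b$. Moreover, $|z|^2$ and $|\nabla B|^2$ are at most $2\Lambda B$.

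The moments of $W$ decrease with $b$, and they are bounded at $b=1$ by assumption. Consequently, uniformly in $b\ge1$,

$$\bigl\||V-e(b)|+|z|+|\nabla V|\bigr\|_{L^{16}(\rho_b)}\le C\sqrt D. \tag{B2}$$

With our weights,

$$j=\mathcal N^{-1}b^{-2}e^{-bW}\sigma_b(z),\qquad \mathcal N=\int_1^\beta b^{-2}Z_W(b)\,db.$$

Jensen's inequality gives $Z_W(2)\ge\Lambda^{-2}Z_W(1)$. Hence

$$1\le w_h=\frac{Z_W(1)}{\mathcal N}\le2\Lambda^2,\qquad w_c=\frac{w_h}{\beta\zeta}\ge\frac1{\beta\zeta}. \tag{B3}$$

Thus (H1) holds, with a constant depending on $d$ and $\Lambda$, for $\Psi(x,z)=(x,z+c(x))$. Also, $r\varrho$ is a combination of the measures $\rho_b$ with bounded total mass.

### 2. The virial field

Let $\Xi=2B-z\cdot\nabla B$, so that $|\nabla\Xi|\le L$. With $\mathcal G_b=\Delta-b\nabla B\cdot\nabla$, define

$$\theta_b=\nabla\phi_b,\qquad \phi_b=\frac b2\int_0^\infty e^{t\mathcal G_b}(\Xi-\mathbb E_b\Xi)\,dt.$$

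Then $\mathcal G_b\phi_b=-\frac b2(\Xi-\mathbb E_b\Xi)$, and $\phi_b$ is smooth by elliptic regularity. By (A1), $|\theta_b|\le\Lambda L/2$.

Differentiating the equation gives $\mathcal G_b\theta_b=b\nabla^2B\,\theta_b-\frac b2\nabla\Xi$. Therefore

$$\theta_b=\int_0^\infty e^{-bt}e^{t\mathcal G_b}k_b\,dt,\qquad k_b=(b-\mathcal G_b)\theta_b,\qquad |k_b|\le CbL.$$

Summing the second bound of (A1) over components gives $|\nabla e^{t\mathcal G_b}k_b|\le(2t)^{-1/2}\sup|k_b|$. Altogether,

$$|\theta_b|\le CL,\qquad|\nabla\theta_b|\le C\sqrt b\,L. \tag{B4}$$

Put $v_b=z/2+\theta_b(z)$. Since $\mathbb E_b\Xi=2e(b)-D/b$, we have

$$\operatorname{div}(\sigma_bv_b)=-b\,(B-e(b))\,\sigma_b=b\,\partial_b\sigma_b.$$

For the field $G_b=(0,v_b)$ on $\mathbb R^d\times\mathbb R^D$, this implies

$$\operatorname{div}(jG_b)=\partial_b(bj)+(1+bW)\,j.$$

Define $G=\mathbb E[G_b\mid q]$ and integrate over $b$:

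$$\operatorname{div}_\varrho G=1+\bar bW+\omega_c-\omega_h.$$

This proves (6), since $W\ge0$. Square integrability follows from (B5) below.

### 3. Estimation of $\Gamma$

Given $q$, the density of $b$ is proportional to $e^{\ell(b)}$, where $\ell'(b)=e(b)-V-2/b$. Its values at the two endpoints are $\omega_h$ and $\omega_c/\beta$. Let $\Theta=\sqrt D+|V-e(1)|$.

By (B1), $\ell'\ge-C\Theta$ on $[1,1+1/\Theta]$. Since $e$ is decreasing, $\ell'\le\Theta$ everywhere. Integrating the density over an interval of length $1/\Theta$ at each end gives

$$\omega_h\le C\Theta,\qquad\omega_c\le C\beta\Theta. \tag{B5}$$

The identity $\mathbb E[\ell'(b)\mid q]=\omega_c/\beta-\omega_h$ yields $\mathbb E[e(1)-e(b)\mid q]\le C\Theta$. By (B1), $e(1)-e(b)\ge D(b-1)/(C\beta)$. Hence $\bar b-1\le C\beta\Theta/D$.

Now $\nabla\ln\omega_h=(\bar b-1)\nabla V$ and $|\nabla U|\le\beta|\nabla V|$. By (B2) and (B5), the last norm in (7) is therefore at most $C\beta(1+L)$.

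Next, $|G|\le|z|/2+C\sqrt D$. It follows that

$$\|\gamma G\|_{L^8(r\varrho)}\le C(1+L),\qquad \bigl\||G||\nabla U|/n\bigr\|_{L^8(\varrho)}\le C\beta.$$

The Jacobian of $(0,z/2)$ differs from $I/2$ in only $d$ columns, and the difference has norm at most $C$. The remaining part of the Jacobian of $G$ is

$$\mathbb E[\nabla_q\theta_b\mid q]-\operatorname{Cov}(\theta_b,b\mid q)\otimes\nabla V.$$

By (B4), the first term has norm at most $C\sqrt\beta L$.

For the second term, let $b'$ be a conditionally independent copy of $b$. By (B1),

$$|b-b'|\le C\beta^2D^{-1}\bigl(|V-e(b)|+|V-e(b')|\bigr).$$

The second term is thus at most $CL\beta^2D^{-1}\,\mathbb E[\,|V-e(b)|\mid q]\,|\nabla V|$. By (B2), its $L^8(\varrho)$ norm is at most $C\beta^2L$.

Since $r\ge1$, we have $\|s(G)/r\|_{L^8(r\varrho)}\le\|s(G)\|_{L^8(\varrho)}$. We conclude that $\Gamma\le C\beta^2(1+L)$. Theorem 1 and (B3) now give (9). ∎

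## Appendix C: Derivation of the lower bounds

Call a quantity *negligible* if it is smaller than every power of $1/D$. Under $\rho_b$, the variable $\xi=2bB$ is chi-square with $D$ degrees of freedom and is independent of $x$. Put $E_0=D/\beta$.

For every fixed $M$,

$$\sup_{b>0}\rho_b\bigl(|x|\le\tfrac12,\ B\le ME_0\bigr)\quad\text{is negligible.} \tag{C1}$$

Indeed, if $b\le\beta/(8M)$, the event forces $\xi\le D/4$, which has probability at most $e^{-cD}$. Otherwise we use $\rho_b(|x|\le\frac12)\le Ce^{-b/2}$.

Let $\varsigma(x)$ be smooth, odd and nondecreasing, with $\varsigma=1$ on $[\frac12,\infty)$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. In each case we find a function $f=\varsigma(x)\chi(\cdots)$ such that

- (i) $\mathbb E\bigl[(\rho_\beta/\varrho)\mathbf 1\{|f|<1\}\bigr]\to0$;
- (ii) $\mathbb P\bigl(\sup_{t\le T}|f(X_t)-f(X_0)|\ge1\bigr)\to0$.

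This suffices. By (ii), with high probability the path misses one of the sets $\{f=1\}$ and $\{f=-1\}$. The corresponding estimate $\tilde P_\pm$ is then at most the time average of the quantity in (i).

For (a)–(c), write the generator as $\mathcal S+\mathcal A$. The part $\mathcal S$ is reversible, and $\mathcal A$ is the transport term, which is zero for overdamped dynamics. The reversed process has generator $\mathcal S-\mathcal A$.

Following Lyons and Zheng [25], let $M$ and $\hat M$ be the forward and backward Dynkin martingales of $f$. Then

$$M_t+(\hat M_{T-t}-\hat M_T)=2\bigl(f(X_t)-f(X_0)\bigr)-2\int_0^t\mathcal Af\,dt', \tag{C2}$$

$$M_t-(\hat M_{T-t}-\hat M_T)=-2\int_0^t\mathcal Sf\,dt'. \tag{C3}$$

Both martingales have variance $2T\mathcal D(f)$ at time $T$, where $\mathcal D$ is the Dirichlet form of $\mathcal S$. By (C2) and the inequalities of Doob and Markov, the probability in (ii) is at most

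$$CT\bigl(\mathcal D(f)+\mathbb E|\mathcal Af|\bigr). \tag{C4}$$

**Case (a).** Take $f=\varsigma(x)\chi(\beta/(8b))$. The expectation in (i) is at most

$$\rho_\beta(|x|<\tfrac12)+\rho_\beta(B>E_0)+e^{\sqrt D}\,\mathbb P(\xi\le D/4),$$

which tends to zero. The gradient $\nabla_qf$ is supported on $\{|x|\le\frac12,\ b\ge\beta/16\}$. Its contribution to (C4) is therefore negligible.

For the switches, compare $\chi(\beta/(8b))$ with $\tilde\chi=\chi(\beta B/(4D))$. A switch does not change $\tilde\chi$. The ratio of the two arguments is $\xi/D$, so the two values differ by at most $C|\xi/D-1|$. By detailed balance, the switches contribute at most

$$2\nu\,\mathbb E\bigl(\chi(\beta/(8b))-\tilde\chi\bigr)^2\le C\nu/D$$

to $\mathcal D(f)$. This proves (ii).

**Cases (b) and (d).** Take $f_1=\varsigma(x)\chi(B/E_0)$, for which (i) is immediate. Since $|\nabla_qB|^2\le CB$, (C1) gives $\mathbb E|\nabla f_1|^2\le C\beta/D$.

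Case (b) now follows from (C4). In case (d), the probability in (ii) is at most $T\,\mathbb E|p\cdot\nabla f_1|\le CT\sqrt{\beta/D}$.

**Case (c), with $\gamma\ge\sqrt\beta$.** Use $f_1$ again, and apply (C3) to $h=p\cdot\nabla f_1$. We have

$$\mathcal Sh=-\gamma h,\qquad \mathcal D(h)=\gamma\,\mathbb E|\nabla f_1|^2,\qquad f_1(X_t)-f_1(X_0)=\int_0^th\,dt'.$$

By Doob's inequality, the probability in (ii) is at most $CT\beta/(\gamma D)\le CT\sqrt\beta/D$.

**Case (c), with $\gamma<\sqrt\beta$.** Let $H=U+|p|^2/2$ and take

$$f=\varsigma(x)\,\chi\Bigl(\frac{H-\ln Z_\beta}{3D}\Bigr).$$

Under $\rho_\beta$ with Gaussian velocities, $\beta V\le D$ and $|p|^2/2\le D$ with probability tending to one. Also $U\le\beta V+\ln Z_\beta+\sqrt D$ by assumption. This proves (i).

Next, $\mathcal D(f)=\gamma\,\mathbb E|\nabla_pf|^2\le C\gamma/D$. Since $\mathcal AH=0$, we have $\mathcal Af=p_x\varsigma'(x)\chi$. It remains to show that $\mathbb E|\mathcal Af|$ is negligible.

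Let $\Omega(E)$ be the volume of $\{V\le E\}$. Where $\chi\ne0$, we have $\varrho(q)\ge e^{-6D}/Z_\beta$. Because $\varrho$ is a decreasing function of $V$, this implies $\Omega(V(q))\le e^{6D}Z_\beta$.

On the other hand, $\Omega(E_0)\ge Z_\beta\,\rho_\beta(V\le E_0)\ge Z_\beta/2$ for large $D$. Dilating $z$ then gives $\Omega(ME_0)\ge M^{D/2}Z_\beta/2$. With $M=e^{13}$, it follows that $V\le ME_0$ wherever $\chi\neq0$.

By (C1), $\mathbb E|\mathcal Af|$ is negligible, and (C4) proves (ii). ∎

## References

1. E. Marinari and G. Parisi, Europhys. Lett. **19**, 451 (1992).
2. Y. Sugita and Y. Okamoto, Chem. Phys. Lett. **314**, 141 (1999).
3. Y. Atchadé, G. O. Roberts and J. S. Rosenthal, Stat. Comput. **21**, 555 (2011).
4. S. Syed, A. Bouchard-Côté, G. Deligiannidis and A. Doucet, J. R. Stat. Soc. B **84**, 321 (2022).
5. P. Liu, B. Kim, R. A. Friesner and B. J. Berne, Proc. Natl. Acad. Sci. USA **102**, 13749 (2005).
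6. N. G. Tawn and G. O. Roberts, Adv. Appl. Probab. **51**, 802 (2019).
7. Y. Q. Gao, J. Chem. Phys. **128**, 064105 (2008).
8. Z. You, L. Li, J. Lu and H. Ge, arXiv:1806.00725 (2018).
9. A. Martinsson, J. Lu, B. Leimkuhler and E. Vanden-Eijnden, arXiv:1809.05066 (2018).
10. R. Ge, H. Lee and A. Risteski, Adv. Neural Inf. Process. Syst. **31** (2018).
11. S. Son, arXiv:2604.04823 (2026).
12. P. Rudzis, arXiv:2612.04551 (2026).
13. Y. Cao, J. Lu and L. Wang, Arch. Ration. Mech. Anal. **247**, 90 (2023).
14. A. Eberle and F. Lörler, arXiv:2402.05041 (2024).
15. R. M. Neal, in *Handbook of Markov Chain Monte Carlo* (CRC Press, 2011), Ch. 5.
16. J. Park, arXiv:2111.06871 (2021).
17. D. J. Evans and G. P. Morriss, *Statistical Mechanics of Nonequilibrium Liquids* (Academic Press, 1990).
18. J. Robnik, G. B. De Luca, E. Silverstein and U. Seljak, J. Mach. Learn. Res. **24** (2023).
19. N. Bou-Rabee and J. M. Sanz-Serna, Ann. Appl. Probab. **27**, 2159 (2017).
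20. E. Mourre, Commun. Math. Phys. **78**, 391 (1981).
21. D. Bakry, F. Barthe, P. Cattiaux and A. Guillin, Electron. Commun. Probab. **13**, 60 (2008).
22. T. M. Liggett, Ann. Probab. **19**, 935 (1991).
23. R. Zwanzig, J. Stat. Phys. **9**, 215 (1973).
24. D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).
25. T. J. Lyons and W. Zheng, Astérisque **157–158**, 249 (1988).
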